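# The Storage-Computation-Communication Tradeoff with Nonlinearly Coded Storage and Intermediate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known converses for the storage-computation-communication tradeoff of MapReduce systems assume that nodes store whole files and compute plain intermediate values (IVAs). We remove both assumptions. A node may store any function of the data that is fixed before the job is known. For each output function separately, it may compute any function of its storage, at a cost equal to the length of the result. We consider zero-error schemes for job classes that contain the field selections, in the limit where files are much longer than IVAs.

Over a star network, we determine the optimal download load for every number of nodes, storage space and computation load. It equals the load achieved with uncoded storage and plain IVAs. Over a shared bus, no scheme beats the load formula of the D3C scheme with its coding gain increased by one, or by one half when computation is the binding constraint. D3C is exactly optimal at coding gains one and two. The proof also shows that the Maddah-Ali–Niesen caching scheme is optimal among zero-error schemes whose caches encode each file separately, when there are at least as many files as users.

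## I. Introduction

A MapReduce computation [1] on $K$ nodes has three phases. The nodes first derive IVAs from their stored data, then shuffle these values, and finally reduce them to the desired outputs. Li *et al.* [2] showed that storing every file at $r$ nodes allows coded multicasts that divide the shuffle traffic by $r$.

Ezzeldin *et al.* [3] and Yan, Yang and Wigger [4] separated the storage space $r$ from the computation load $c$. The *distributed computing and coded communication* (D3C) scheme of [4] attains the communication load $(1-r/K)/g$ at computation load $c=r/K+(1-r/K)g$, for every integer coding gain $1\le g\le r$. A matching converse was given in [5]. For a star network, where an access point recombines the signals, the optimal download load at the same points is $(1-r/K)/(g+1)$ [6].

These converses count how many nodes hold each file or each IVA. They do not apply once the nodes hold coded data. Coded storage is natural, because a linear map function can be evaluated on a combination of files, as is done against stragglers [7]. It was therefore not known whether the tradeoff limits distributed computing in general, or only schemes based on replication.

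The usual chain-rule argument does not settle this. Suppose that every node holds generic linear combinations amounting to a fraction $g/K$ of the IVAs of each output function. Then about $K/g$ nodes together know everything, and the argument yields only about half of the expected load. The same loss appears in coded caching [8]. There, the optimal rate is known for uncoded caches [9], [10], while the general converse of [11] leaves a factor of about two.

In this work, we prove converses that allow nonlinear storage, nonlinear coded IVAs and nonlinear shuffling at the same time. For the star network, they match the whole download surface of [6]. For the bus, they match D3C up to one unit of coding gain, and exactly at gains one and two.

The closest earlier technique comes from distributed storage. Prakash and Krishnan [12] and Duursma [13] bounded the size of linear exact-repair codes through a recursion on subspaces. Tian [14] recently proved the same bound for arbitrary codes by conditional copying, a device that goes back to Zhang and Yeung [15]. The first inequality of our Proposition 1 is a form of that bound, and we do not claim it as new. Three further steps are needed here:

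- We bound the load in terms of *storage*, which, unlike repair traffic, is shared by all output functions.
- We use the fact that, on a bus, every signal must be computed by its sender.
- We remove the dependence created by storage that mixes all the data, using the conditioning argument of [16], [17].

**Notations:** We write $[n]=\{1,\dots,n\}$. For a tuple $G=(G_1,\dots,G_K)$, we write $G_{>j}=(G_{j+1},\dots,G_K)$, and define $G_{<j}$ and $G_{\ge j}$ similarly. The length of a bit string $Z$ is $|Z|$. All random variables take finitely many values.

## II. System Model

There are $K\ge2$ nodes and $N$ files $w_1,\dots,w_N$. Each file consists of $M$ *fields* of $T$ bits. Output function $k$ has map functions $f_k=(f_{k,1},\dots,f_{k,N})$, where $f_{k,n}:\mathbb F_2^{MT}\to\mathbb F_2^T$. To apply its reduce function, Node $k$ must recover the IVAs
$$V_k=\big(f_{k,1}(w_1),\dots,f_{k,N}(w_N)\big).$$

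A *job* is a tuple $(f_1,\dots,f_K)\in\mathcal F^K$, where $\mathcal F$ is a given class. We assume only that $\mathcal F$ contains the $M$ *field selections*. The $m$-th selection returns field $m$ of every file. For example, $\mathcal F$ may consist of the selections alone, of all linear maps, or of all maps.

*1) Map Phase:* Before the job is known, Node $j$ stores an arbitrary function $Z_j$ of all the files. Given the job, it computes for each $k\in[K]$ a *coded IVA* $C_{j,k}$, which is an arbitrary function of $Z_j$ and $f_k$. Let $C_j=(C_{j,1},\dots,C_{j,K})$.

*2) Shuffle Phase:* Node $j$ sends a function $X_j$ of $C_j$. On the *bus*, all nodes receive $X=(X_1,\dots,X_K)$. In the *star network*, an access point broadcasts a function $X$ of $(X_1,\dots,X_K)$.

*3) Reduce Phase:* Node $j$ recovers $V_j$ from $X$ and $C_j$.

The functions used in the last two phases may depend on the whole job. All strings have fixed lengths. Recovery must be correct for all files and all jobs.

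**Definition 1 (Loads).** The storage space, computation load, bus load and download load are
$$r=\frac{\sum_j|Z_j|}{NMT},\qquad c=\frac{\sum_{j,k}|C_{j,k}|}{NKT},\qquad L=\frac{\sum_j|X_j|}{NKT},\qquad D=\frac{|X|}{NKT}.$$

**Definition 2 (Optimal Loads).** A triple $(r,c,L)$ is achievable on the bus if, for every $\eta>0$, there are schemes with arbitrarily large $M$ whose loads are at most $r+\eta$, $c+\eta$ and $L+\eta$. The parameters $N$ and $T$ are unrestricted and may depend on $M$. The infimum of such $L$ is $L^*(r,c)$. The optimal download load $D^*(r,c)$ of the star network is defined in the same way.

**Remark 1.** The schemes of [2]–[6] are the special case where $Z_j$ is a set of files and $C_{j,k}$ is a set of IVAs of function $k$. Definition 1 then reduces to the definitions used there. The model also covers a node that applies a linear map function to a combination of files. Each such evaluation costs $T$ bits, like a plain IVA.

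**Remark 2.** The three remaining restrictions cannot simply be dropped.

- If storage could depend on the job, Node $k$ would store $V_k$.
- If a coded IVA could involve several output functions, a node in the scheme of [2] could output just its own IVAs, its transmitted XORs, and one interference XOR per missing IVA. This would give $c=1+L$.
- If $M=1$, broadcasting the files once gives $r=1$ and $c=L=1/K$.

## III. Main Results

Fix $1\le r<K$ and $c\ge1$. As in [4], let
$$g=\frac{c-r/K}{1-r/K},\qquad g_r=\lfloor r\rfloor+\frac{(r-\lfloor r\rfloor)(K-\lceil r\rceil)}{K-r}.$$
Thus $g$ is the coding gain that the computation load pays for, and $g_r$ is the gain that the storage supports. Put $\hat g=\min\{g,g_r\}$.

For $x\ge1$, let $\theta(x)$ be the piecewise linear function that agrees with $1/x$ at the positive integers. It is decreasing and convex, and
$$\theta(x)=\max_{s\in\{1,2,\dots\}}\frac{2s+1-x}{s(s+1)}.\tag{1}$$

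**Theorem 1.** In the model of Section II, the optimal download load is
$$D^*(r,c)=\Big(1-\frac rK\Big)\,\theta(\hat g+1).$$

This is the surface found in [6] for uncoded storage and plain IVAs. No coding in the map phase lowers it at any point. Our converse remains valid even if the access point knows all the files.

**Theorem 2.** In the model of Section II, the optimal bus load satisfies
$$\Big(1-\frac rK\Big)\max\Big\{\theta\big(g+\tfrac12\big),\ \theta(g_r+1)\Big\}\ \le\ L^*(r,c)\ \le\ \Big(1-\frac rK\Big)\,\theta(\hat g).$$
If $g\in\{1,2\}$ and $g\le r$, then $L^*(r,c)=(1-r/K)/g$.

The upper bound is the load of D3C. The lower bound is at least $(1-r/K)\,\theta(\hat g+1)$. Hence D3C is within a factor $1+1/\lfloor\hat g\rfloor$ of the optimum, uniformly in $K$. In particular, it is asymptotically optimal as the coding gain grows.

**Example 1.** Let $K=10$ and $r=4.5$. At $c=1.55$ we have $g=2$, so $L^*=0.275$ and $D^*=0.55/3$. At $c=2.65$ we have $g=4$, so $D^*=0.11$ and $0.12375\le L^*\le0.1375$.

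The storage part of the proof also applies to the shared-link caching problem of [8].

**Corollary 1.** Consider $K$ users and $M\ge K$ files, with caches of $tM/K$ files each, where $0\le t\le K$. Suppose that each cache is a concatenation of $M$ strings, the $m$-th being an arbitrary function of file $m$. Then the smallest worst-case rate of fixed-length, zero-error delivery is
$$(K+1)\,\theta(t+1)-1.$$
This is the rate of the Maddah-Ali–Niesen scheme, equal to $(K-t)/(t+1)$ at integer $t$.

## IV. Proofs

Subsection A gives a copying step. Subsections B and C iterate it in two ways, to bound the computation load and the storage space. Subsections D and E apply these bounds to the model.

### A. A Copying Step

An *instance* consists of random variables $G=(G_1,\dots,G_K)$ and $X$, together with functions $V_k,C_{1,k},\dots,C_{K,k}$ of $G_k$ for each $k$. We require that $V_j$ be a function of $(X,C_j)$ for every $j$.

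It is a *bus instance* if, in addition, $X=(X_1,\dots,X_K)$ with $X_j$ a function of $C_j$. For other instances, we take every $X_j$ to be constant. In both cases, $X_j$ is a function of $X$ and also a function of $C_j$.

The dependence among the $G_k$ is measured by
$$\tau=\sum_kH(G_k)-H(G).$$

A *state* is a tuple $U=(U_1,\dots,U_K)$ in which $U_k$ is the output of a channel with input $G_k$. The $K$ channels use independent randomness, independent of $(G,X)$. Since $I(G;U)\le\sum_kI(G_k;U_k)$, every state satisfies
$$\sum_kH(G_k|U_k)-H(G|U)\le\tau.\tag{2}$$

**Lemma 1.** For every state $U$ there is a state $P$, independent of $U$ given $G$, with the following two properties.

(a) For every state $U'$ that is independent of $(U,P)$ given $G$,
$$\sum_lI(G_l;P_l|U_l,U'_l)\le H(X|U,U')+\tau.$$

(b) For every $j\in[K]$,
$$\sum_{l<j}I(C_{j,l};P_l|U_l)\ge H(V_j|U_j,P_j,C_{j,j})+H(X_j|U,G_{>j},C_{j,j}).$$

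*Proof.* Let $Y_l=(X,(U_k)_{k\ne l},G_{>l})$. Draw $P_l$ from the conditional law of $Y_l$ given $G_l$, using fresh randomness. Given $G_l$, the variable $Y_l$ is independent of $(U_l,U'_l)$. Therefore
$$(G_l,U_l,U'_l,P_l)\ \text{ has the same law as }\ (G_l,U_l,U'_l,Y_l).\tag{3}$$

(a) By (3), and because conditioning reduces entropy,
$$I(G_l;P_l|U_l,U'_l)\le H(G_l|U_l,U'_l)-H(G_l|X,U,U',G_{>l}).$$
The subtracted terms add up to $H(G|X,U,U')$. Applying (2) to the state $(U,U')$, the sum over $l$ is at most $\tau+I(G;X|U,U')$. This gives (a).

(b) Put $A=(C_{j,l})_{l<j}$ and $B=(U,G_{>j},C_{j,j})$. Then
$$\sum_{l<j}H(C_{j,l}|U_l)\ge H(A|B).$$
For $l<j$, the tuple $G_{>l}$ determines $G_{\ge j}$ and $C_{j,l+1},\dots,C_{j,j-1}$. By (3) and the chain rule,
$$\sum_{l<j}H(C_{j,l}|U_l,P_l)=\sum_{l<j}H(C_{j,l}|X,U,G_{>l})\le H(A|X,U,G_{\ge j})\le H(A|X,V_j,B).$$
Subtracting, the left side of (b) is at least
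$$I(A;X,V_j|B)=I(A;X|B)+I(A;V_j|X,B).$$
The pair $(A,B)$ determines $C_j$. Hence the first term is at least $I(A;X_j|B)=H(X_j|B)$, and the second equals $H(V_j|X,B)$. Finally, (3) gives $H(V_j|X,B)=H(V_j|U_j,P_j,C_{j,j})$. ∎

Lemma 1 also holds with the order of the nodes reversed.

### B. The Computation Bound

For an instance, define
$$b=\sum_jH(V_j|C_{j,j}),\qquad z=\sum_{j\ne k}H(C_{j,k}),\qquad R=H(X)+\tau.$$

**Proposition 1.** Let $s\ge1$ be an integer. Every instance satisfies
$$z+\kappa'R\ \ge\ \kappa b-(s+1)(K+1)\tau\tag{4}$$
with $(\kappa,\kappa')=(2s,\,s(s+1))$. A bus instance also satisfies (4) with $(\kappa,\kappa')$ equal to $(2s+\frac12,\,s(s+1))$, to $(2,1)$, and to $(4,4)$.

*Proof.* Start from $U^0_k=C_{k,k}$. Given $U^t$, take $P^t$ from Lemma 1 and set $U^{t+1}_k=(U^t_k,P^t_k)$. Let
$$b_t=\sum_jH(V_j|U^t_j),\qquad \alpha_t=\sum_jH(X_j|U^t,G_{>j}).$$
Define $U'^t$, $P'^t$, $b'_t$ and $\alpha'_t$ in the same way for the reversed order, with independent randomness. Then $b_0=b'_0=b$.

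By Lemma 1(a),
$$b_t-b_{t+1}\le H(X|U^t)+\tau\le R,\tag{5}$$
and likewise for $b'_t$. In particular, $b_t\ge b-tR$ and $b'_t\ge b-tR$.

For every $p\ge1$,
$$H(C_{j,l})\ge\sum_{t=0}^{p-1}I(C_{j,l};P^t_l|U^t_l).$$
We sum this over $l<j$ and apply Lemma 1(b), noting that $U^t_j$ contains $C_{j,j}$. The pairs $l>j$ are treated with the reversed order. The result is
$$z\ge\sum_{t=1}^{p}(b_t+b'_t)+\sum_{t=0}^{p-1}(\alpha_t+\alpha'_t).\tag{6}$$
Taking $p=s$ and dropping the second sum gives $z\ge2sb-s(s+1)R$. This proves the first claim.

Now consider a bus instance. We show that, for all $t,u\ge0$,
$$\alpha_t+\alpha'_u\ge H(X|U^t,U'^u)-K\tau.\tag{7}$$
Let $Y=(U^t,U'^u)$. Since $Y$ contains $C_{j,j}$, the signal $X_j$ is a function of $(Y,G_{<j},G_{>j})$. Submodularity of entropy then gives
$$H(X_j|Y,G_{>j})+H(X_j|Y,G_{<j})\ge H(X_j|Y)-I(G_{<j};G_{>j}|Y).$$
The mutual information is at most $\sum_kH(G_k|Y)-H(G|Y)$, which is at most $\tau$ by (2). Summing over $j$ and using $\sum_jH(X_j|Y)\ge H(X|Y)$ proves (7).

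The three remaining claims pair the terms $\alpha_t$ and $\alpha'_u$ of (6) in different ways.

*The pair $(2,1)$.* Take $p=1$. By (7) and (5), $\alpha_0+\alpha'_0\ge b-b_1-(K+1)\tau$. Hence
$$z\ge b+b'_1-(K+1)\tau\ge2b-R-(K+1)\tau.$$

*The pair $(4,4)$.* Take $p=2$. Since $U^1$ contains $U'^0$, (7) and (5) give
$$\alpha_1+\alpha'_0\ge b_1-b_2-(K+1)\tau.$$
Symmetrically, $\alpha_0+\alpha'_1\ge b'_1-b'_2-(K+1)\tau$. Hence
$$z\ge2b_1+2b'_1-2(K+1)\tau\ge4b-4R-2(K+1)\tau.$$

*The pair $(2s+\frac12,\,s(s+1))$.* Take $p=s+1$ and let $\bar b_t=\sum_jH(V_j|U^t_j,U'^t_j)$. The variables $P^t_j$ and $P'^t_j$ are independent given $(G_j,U^t_j,U'^t_j)$. So the information that they jointly carry about $G_j$ is at most the sum of their separate contributions. Applying Lemma 1(a) in both orders gives
$$\bar b_t-\bar b_{t+1}\le2H(X|U^t,U'^t)+2\tau.$$
Together with (7), this yields
$$\sum_{t=0}^{s}(\alpha_t+\alpha'_t)\ge\tfrac12\,(b-\bar b_{s+1})-(s+1)(K+1)\tau.$$
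Since $\bar b_{s+1}\le b_{s+1}$, the term $b_{s+1}$ of (6) absorbs $-\frac12\bar b_{s+1}$. The terms with $t\le s$ in the first sum of (6) contribute at least $2sb-s(s+1)R$. This completes the proof. ∎

### C. The Storage Bound

Proposition 1 charges each $C_{j,k}$ separately. A stored bit, however, can be reused in many coded IVAs. We therefore apply the copying step to the whole data set, over many jobs.

**Proposition 2.** Let $Z_1,\dots,Z_K$ be functions of a random variable $W$. Consider $M$ instances, indexed by $i\in[M]$, whose variables are functions of $W$. Suppose that

- every $C^i_{j,l}$ is a function of $Z_j$, and
- for each $l$, the tuple $(V^1_l,\dots,V^M_l)$ determines $W$.

Let $S=\sum_i\big(H(X^i)+\tau^i\big)$. Then, for every integer $s\ge1$,
$$(K+1)\sum_jH(Z_j)+s(s+1)S\ \ge\ \big(2sK-s(s-1)\big)H(W).\tag{8}$$

*Proof.* For $0\le l\le K$ and $\lambda\ge0$, define
$$\Phi_l(\lambda)=\inf_U\Big[\sum_{j>l}H(Z_j|U)+\lambda I(W;U)\Big],$$
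where $U$ ranges over all variables jointly distributed with $W$. The main step is to show that, for $\lambda\ge1$,
$$\sum_{l=1}^K\Phi_l(\lambda-1)\le\sum_{l=1}^K\Phi_{l-1}(\lambda)-KH(W)+\lambda S.\tag{9}$$

Take any $K$ variables $U_1,\dots,U_K$, each jointly distributed with $W$. Only the law of each pair $(W,U_l)$ will matter. We enlarge these variables in $M$ rounds.

In round $i$, let $\tilde U_l$ be the current value of the $l$-th variable. The $K$ conditional laws of $\tilde U_l$ given $G^i_l$, used as independent channels, define a state for instance $i$. Lemma 1 supplies channels from $G^i_l$ to $P_l$. We generate $P_l$ from $G^i_l$ with fresh randomness and append it to $\tilde U_l$.

Each triple $(G^i_l,\tilde U_l,P_l)$ then has the same law as in Lemma 1. Moreover,
$$I(W;P_l|\tilde U_l)=I(G^i_l;P_l|\tilde U_l),\qquad I(Z_j;P_l|\tilde U_l)\ge I(C^i_{j,l};P_l|\tilde U_l).$$

Let $\bar U_l$ be the value after all $M$ rounds. Summing Lemma 1(a) over the rounds, with $U'$ constant, gives
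$$\sum_lI(W;\bar U_l)\le\sum_lI(W;U_l)+S.\tag{10}$$

Next we sum Lemma 1(b) over the rounds and over $j$, dropping its last term. In round $i$, the pair $(\bar U_j,Z_j)$ determines $(\tilde U_j,P_j,C^i_{j,j})$. Therefore
$$\begin{aligned}
\sum_l\sum_{j>l}\big[H(Z_j|U_l)-H(Z_j|\bar U_l)\big]
&\ge\sum_j\sum_iH(V^i_j|\bar U_j,Z_j)\\
&\ge\sum_jH(W|\bar U_j,Z_j)\\
&\ge\sum_j\big[H(W)-I(W;\bar U_j)-H(Z_j|U_j)\big].
\end{aligned}$$
The last step uses $H(W|\bar U_j,Z_j)=H(W|\bar U_j)-H(Z_j|\bar U_j)$ and the fact that $\bar U_j$ contains $U_j$.

Rearranging and adding $\lambda$ times (10), we obtain
$$\sum_l\Big[\sum_{j>l}H(Z_j|\bar U_l)+(\lambda-1)I(W;\bar U_l)\Big]\le\sum_l\Big[\sum_{j\ge l}H(Z_j|U_l)+\lambda I(W;U_l)\Big]-KH(W)+\lambda S.$$
The left side is at least the left side of (9). Taking the infimum over $U_1,\dots,U_K$ on the right proves (9).

Now let $\Psi(\lambda)=\sum_{l=0}^{K-1}\Phi_l(\lambda)$. We have $\Phi_K=0$, and the choice $U=W$ gives $\Phi_0(\lambda-1)\le(\lambda-1)H(W)$. So (9) implies
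$$\Psi(\lambda)\ge\Psi(\lambda-1)+(K-\lambda+1)H(W)-\lambda S.$$
Also $\Psi(0)=0$, and a constant $U$ gives $\Psi(s)\le\sum_jjH(Z_j)$. Summing over $\lambda=1,\dots,s$ yields
$$\sum_jjH(Z_j)\ge\Big(sK-\frac{s(s-1)}2\Big)H(W)-\frac{s(s+1)}2\,S.$$
Adding the same inequality for the reversed order of the nodes gives (8). ∎

### D. Removing the Dependence

Fix a scheme with loads $r$, $c$ and $D$. On the bus, read $L$ for $D$. Let the data set $W$ be uniformly distributed, and measure lengths and entropies in units of $NT$ bits.

Let $W(m)$ consist of field $m$ of all the files. The variables $W(1),\dots,W(M)$ are independent, and each has entropy $1$. Also $\sum_j|Z_j|=rM$, $\sum_{j,k}|C_{j,k}|=Kc$ and $|X|=KD$.

A *demand* $d\in[M]^K$ is the job in which $f_k$ selects field $d_k$. The coded IVA $C_{j,k}$ depends on $d$ only through $d_k$, so we may define
$$G_k(m)=\big(W(m),C_{1,k}(m),\dots,C_{K,k}(m)\big),\qquad G(d)=\big(G_1(d_1),\dots,G_K(d_K)\big).$$
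Under any law of $W$, the tuple $G(d)$ and the received signal form an instance with $V_k=W(d_k)$. On the bus, it is a bus instance.

For a function $\Omega$ of $W$, let
$$\tau(d|\Omega)=\sum_kH(G_k(d_k)|\Omega)-H(G(d)|\Omega).$$
Entropies are always computed for fixed demands, and $\mathbb E$ denotes the average over independent uniform demands.

**Lemma 2.** Let $\epsilon=K(1+c)/\sqrt M$. There is a function $\Omega$ of $W$ such that $H(\Omega)\le\epsilon M$ and $\mathbb E\,\tau(d|\Omega)\le\epsilon$.

*Proof.* Put $\Gamma=K(1+c)$, so that $\sum_kH(G_k(d_k))\le\Gamma$ for every $d$. Let $d^1,d^2,\dots$ be further independent uniform demands, and define
$$\Omega_p=\big(G(d^1),\dots,G(d^p)\big),\qquad a_p=\sum_k\mathbb E\,H(G_k(d_k)|\Omega_p).$$

Expand $H(G(d)|\Omega_p)$ by the chain rule. The $k$-th term is conditioned on $\Omega_p$ and on $G_1(d_1),\dots,G_{k-1}(d_{k-1})$. The indices $d_1,\dots,d_{k-1}$ are independent of $d_k$, and are distributed like the first $k-1$ coordinates of $d^{p+1}$. So the average of this term is at least $\mathbb E\,H(G_k(d_k)|\Omega_{p+1})$. It follows that
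$$\mathbb E\,\tau(d|\Omega_p)\le a_p-a_{p+1}.$$

Since $0\le a_p\le\Gamma$, some $p<\lceil\sqrt M\rceil$ satisfies $a_p-a_{p+1}\le\epsilon$. Fix values of $d^1,\dots,d^p$ for which the average over $d$ is at most $\epsilon$, and let $\Omega=\Omega_p$. Then $H(\Omega)\le p\Gamma\le\epsilon M$. ∎

### E. Proof of Theorems 1 and 2

Take $\Omega$ from Lemma 2. Inequalities (4) and (8) are linear in the entropies. We may therefore apply them under each conditional law given $\Omega=\omega$, and then average over $\omega$. Below, the constants in $O(\epsilon)$ depend only on $K$ and $s$.

*1) Converse from the computation load:* Apply Proposition 1 and average also over $d$. Let $\delta=\sum_j|C_{j,j}|$. The averaged quantities satisfy
$$z\le Kc-\delta,\qquad R\le KD+\epsilon,\qquad\tau\le\epsilon.$$

We bound $b$ in two ways. First, $\mathbb E\,H(W(d_j)|\Omega)\ge H(W|\Omega)/M\ge1-\epsilon$, which gives $b\ge K-\delta-K\epsilon$. Second, $C_{j,j}$ is a function of $Z_j$, and
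$$\mathbb E\,H(W(d_j)|Z_j,\Omega)\ge\frac{H(W|Z_j,\Omega)}M\ge1-\frac{|Z_j|}M-\epsilon.$$
This gives $b\ge K-r-K\epsilon$.

In (4), write $\kappa b=b+(\kappa-1)b$. Use the first bound for the first term and the second bound for the other. The quantity $\delta$ cancels, and we obtain
$$\kappa'D+c+(\kappa-1)\frac rK\ge\kappa-O(\epsilon).$$

Along the schemes in Definition 2, $M\to\infty$ while the computation load stays bounded, so $\epsilon\to0$. Every achievable triple thus satisfies
$$D\ge\Big(1-\frac rK\Big)\frac{\kappa-g}{\kappa'}.$$

By (1), the pairs $(2s,s(s+1))$ give
$$D^*(r,c)\ge(1-r/K)\,\theta(g+1).\tag{11}$$
On the bus, the pairs $(2s+\frac12,s(s+1))$ give $L^*(r,c)\ge(1-r/K)\,\theta(g+\frac12)$. The pairs $(2,1)$ and $(4,4)$ give $L^*(r,c)\ge(1-r/K)/g$ for $g=1$ and $g=2$, respectively.

*2) Converse from the storage space:* For $i\in[M]$, let $d+i$ be obtained by adding $i$ modulo $M$ to every coordinate of $d$. A shift of a uniform demand is uniform. Hence some $d$ satisfies $\sum_i\tau(d+i|\Omega)\le\epsilon M$.

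Over these $M$ demands, each node requests every field once, so Proposition 2 applies. Take $s\le K$. We have $H(W|\Omega)\ge(1-\epsilon)M$ and $S\le(KD+\epsilon)M$. Dividing (8) by $M$ gives
$$(K+1)r+s(s+1)(KD+1)\ge2s(K+1)-O(\epsilon).$$

Pass to the limit as before. Write $r=a+\xi$ with $a=\lfloor r\rfloor$, and choose $s=a+1$. Then
$$D\ge(1-\xi)\,\frac{1-a/K}{a+1}+\xi\,\frac{1-(a+1)/K}{a+2}.$$
The two weights $(1-\xi)(1-a/K)$ and $\xi(1-(a+1)/K)$ add up to $1-r/K$. The second is a fraction $g_r-a$ of this total. The right side therefore equals $(1-r/K)\,\theta(g_r+1)$.

This bound holds for both networks. Together with (11), it gives $D^*(r,c)\ge(1-r/K)\,\theta(\hat g+1)$. All the lower bounds are now proved.

*3) Achievability:* By [6, Theorem 1], for every $i\in[K]$ there is a scheme with uncoded storage and plain IVAs whose loads are
$$(r,c,L,D)=\Big(i,\ \ \frac iK+\Big(1-\frac iK\Big)i,\ \ \frac{1-i/K}{i},\ \ \frac{1-i/K}{i+1}\Big).$$
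Its uplink signals, sent on the bus, form the D3C scheme with $r=g=i$ [4]. Convex combinations of these points are achieved by dividing the files into groups. These schemes work for every $M$ and every class $\mathcal F$.

Write $\hat g=i+\zeta$ with $i=\lfloor\hat g\rfloor$. Give the points $i$ and $i+1$ the weights
$$(1-\zeta)\,\frac{K-r}{K-i}\qquad\text{and}\qquad\zeta\,\frac{K-r}{K-i-1},$$
where the second weight is zero if $\zeta=0$. Their sum increases with $\hat g$ and equals $1$ at $\hat g=g_r$, so it is at most $1$. Give the remaining weight to the point $K$.

The resulting storage space is $r$, and the computation load is $r/K+(1-r/K)\hat g\le c$. The communication loads are
$$L=(1-r/K)\,\theta(\hat g),\qquad D=(1-r/K)\,\theta(\hat g+1).$$
If $g\in\{1,2\}$ and $g\le r$, then $\hat g=g$ and $\theta(\hat g)=1/g$. This completes the proof of both theorems. ∎

### F. Proof of Corollary 1

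Achievability is due to [8]. For the converse, let the files be independent and uniform, each of entropy $1$, and let $\rho$ be the worst-case rate.

In instance $i\in[M]$, user $l$ requests file $i+l$ modulo $M$. These $K$ files are distinct because $M\ge K$. Let $G^i_l=V^i_l$ be the file requested by user $l$, and let $C^i_{j,l}$ be the part of cache $j$ that encodes it. Let $X^i$ be the message that the server would send if all unrequested files were zero.

For that library, the other parts of each cache are known constants. Hence $(X^i,C^i_j)$ determines $V^i_j$. The $G^i_l$ are independent, so $\tau^i=0$ and $S\le\rho M$. Since $\sum_jH(Z_j)\le tM$, Proposition 2 gives
$$\rho+1\ge(K+1)\,\frac{2s-t}{s(s+1)}\qquad\text{for all }s\ge1.$$
By (1), the maximum of the right side is $(K+1)\,\theta(t+1)$. ∎

## V. Conclusion

For long files, job-independent storage, and coded IVAs that each involve one output function, the download tradeoff of distributed computing holds for all zero-error schemes, linear or not. Under the same assumptions, D3C is within one unit of coding gain of the optimum on the bus, and is exactly optimal at gains one and two. We have not closed the remaining gap on the bus. In particular, it is open whether a nonlinear scheme can beat D3C at an integer gain $g\ge3$.
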